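\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tL}{\tilde{\Lambda}}
\setlist[enumerate]{label=(\roman*)}

\title{\normalsize Estimating the prevalence of indirect effects without a network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for detecting interference usually compare units whose exposure to the treatment of others is known to differ. They therefore need an observed network, or a design that varies the treated fraction. We show that neither is necessary: the outcome counts of one completely randomized experiment can prove that a constant fraction of units were affected by the treatment of others, with no assumptions on interference. We also determine how much can be proved in this way. We give a lower confidence bound on the number of affected units that is valid in finite samples and computable by linear programming. On every dataset of $N$ units, it is within $o(N)$ of the best valid network-free bound. When customers in a balanced experiment compete for single items, the optimal bound is one quarter of the amount by which extrapolating either arm would oversell the inventory. Imitation on an unobserved network can also be certified, as can displacement in markets that all have the same treated fraction. If the units are exchangeable, no conditional randomization test has power in any of these settings.
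\end{abstract}

\section{Introduction}

When the units of an experiment can affect one another, a basic question is how many of them were affected. \citet{choi2023} showed that this number, the prevalence of indirect effects, can be bounded from below using randomization alone. His bound compares units with many treated neighbors to units with few. The network that defines the neighbors may be wrong, but it must be informative for the bound to be useful. Many experiments have no such network. Others randomize within villages or markets and treat the same fraction of each, so that units in the same arm appear to have the same exposure. The usual advice in these cases is to collect network data or change the design.

In this paper, we solve the prevalence problem for such experiments. Our starting point is that without interference, randomization forces the outcome counts to fluctuate. Suppose that each customer of a rental platform is treated by the toss of a fair coin and responds only to their own treatment. The probability that a given listing is booked by exactly one treated customer and nobody else is then at most $1/2$, because flipping the coin of any customer who might book it destroys the event. If this happens to $60\%$ of many listings, the customers must have affected each other. The argument does not need to know who competed with whom.

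We construct one statistic that captures all evidence of this kind, up to $o(N)$ units. It yields a lower confidence bound that is valid under arbitrary interference (Theorem \ref{th:coverage}). No valid network-free method can improve on it by a constant fraction of the units, on any dataset (Theorems \ref{th:optimal} and \ref{th:main}). This holds for complete randomization with any number of outcome values, and for binary outcomes with any number of equal strata. The usual tools cannot give such a result. For exchangeable units, every conditional randomization test has power at most its level, and every contrast that has mean zero without interference still has mean zero with it (Theorem \ref{th:blind}).

We then evaluate the statistic for three kinds of spillover. For competition over single items we find it in closed form. For example, when the outcomes are ranks and half of the units are treated, the fraction that can be shown to be affected is one quarter of the total variation distance between the binned ranks of the two arms. For imitation, we show that copying which is switched on by treatment can be certified at a linear rate, whatever the hidden network. For large markets with binary outcomes and a common treated fraction, we give a necessary and sufficient condition for certification at the largest possible order, and the exact constant when the number of successes is fixed.

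\section{Related Literature}

The estimand and the counterfactual of isolated treatment are due to \citet{choi2023}. Tighter bounds for closely related estimands appear in \citet{choi2024}. These are the closest earlier works. Both rely on an observed measure of indirect exposure, and neither determines the largest valid bound.

Conditional randomization tests of no interference are developed in \citet{aronow2012}, \citet{athey2018}, \citet{basse2019} and \citet{puelz2022}. Other approaches create variation in exposure through clustering \citep{pouget2019}, repeated rounds \citep{han2022}, or randomized saturation \citep{hudgens2008,crepon2013,baird2018,liu2026}. \citet{gao2026} prove that no test of an exposure model is uniformly consistent against a richer one, and give a consistent test against linear-in-means interference on a known network. Our results describe which departures can be certified when no network is known. Second moments are known to carry information under structural models. \citet{graham2008} identifies peer effects from variance contrasts, and \citet{munro2021} show that market equilibrium changes the variance of the usual effect estimator. The variance floor in Theorem \ref{th:binary} is a bivariate form of the lower bound in \citet{aronow2014}.

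The inequalities that we use are of the type introduced by \citet{bell1964}. Their connection with interference was made by \citet{robins2015}, and permutation-invariant versions are studied in physics by \citet{tura2014}. One-sided bounds based on the nearest compatible model go back at least to \citet{donoho1988}, and \citet{acharya2021} relate transport distances to adversarial editing of data. We borrow from \citet{acharya2017} the observation that there are few enough histograms, up to relabeling, to permit a union bound. To our knowledge, no earlier work gives an assumption-free prevalence bound without variation in measured exposure.

\section{Problem Formulation}

\subsection{Preliminaries}

There are $N=Bm$ units in $B$ strata of size $m$. In each stratum $t$ units are treated, and we write $p=t/m$ and $q=1-p$. The case $B=1$ is complete randomization. Let $X\in\{0,1\}^N$ denote the treatments. The outcomes take values in a finite set $[K]$ of \emph{labels}, and
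\[ Y_i=f_i(X_1,\ldots,X_N) \]
for arbitrary unknown mappings $f=(f_1,\ldots,f_N)$. We say that unit $i$ \emph{holds} the label $Y_i$. Before the experiment, the analyst divides the labels into $J$ \emph{classes}, such as price tiers of products. For binary outcomes, each label is its own class.

The \emph{table} $H=H(X,Y)$ has entries $H_{bxv}$, the number of units in stratum $b$ with treatment $x$ and outcome $v$. Let $\Gamma$ be the group that acts on tables by permuting the strata and by permuting the labels within classes. Let $M$ be the number of its orbits. We call a procedure \emph{network-free} if it is a $\Gamma$-invariant function of $H$. Equivalently, its output does not depend on the names given to the strata, to the units within a stratum, or to the labels within a class.

\subsection{Estimand}

Following \citet{choi2023}, let $a_i^*(x)$ be the outcome of unit $i$ if it receives treatment $x$ and all other units receive the control. The estimand is
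\[ \psi=\sum_{i=1}^N 1\{Y_i\neq a_i^*(X_i)\}, \]
the number of units whose outcome was changed by the treatment of others. A lower bound $L(X,Y)$ is \emph{valid at level $\alpha$} if $P(L\le\psi)\ge1-\alpha$ for every $f$.

\subsection{Interval Estimation}

\subsubsection{Test Statistic}

An \emph{array} $a$ assigns a pair of labels $(a_i(0),a_i(1))$ to each unit, and so describes a population without interference. Write $a(X)=(a_i(X_i))_{i\in[N]}$, and let $H_a=H(X,a(X))$ be the random table that it produces. For two tables of counts with total $N$, let
\begin{equation}\label{eq:d}
\begin{split}
d(h,h')&=\tfrac12\|h-h'\|_1=\|(h-h')_+\|_1=N-\|h\wedge h'\|_1,\\
d_\Gamma(h,h')&=\min_{\gamma\in\Gamma}d(h,\gamma h').
\end{split}
\end{equation}
Our statistic is $\Lambda(H)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(h)=\min_a\ \E\, d_\Gamma(h,H_a).
\end{equation}
Any dataset is fitted perfectly by some array. The statistic asks whether some array would produce the same pattern of counts again, under a fresh randomization.

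\subsubsection{Interval Construction}

Let $\omega=\max_a\E\Lambda(H_a)$ and $\epsilon_\alpha=\sqrt{N\log(1/\alpha)}$. The lower endpoint of our interval is
\begin{equation}\label{eq:Lstar}
L^*=\Lambda(H)-\omega-\epsilon_\alpha .
\end{equation}
For computation we replace $\Lambda$ by the value $\tL$ of a linear program, and use
\begin{equation}\label{eq:Lhat}
\hat L=\tL(H)-\sqrt N-\sqrt{N\log M}-\epsilon_\alpha .
\end{equation}
The upper bounds on $M$ in Appendix \ref{app:main} may be used in place of $M$.

\subsubsection{Computation}

\paragraph{One stratum.} Write $h_v=(h_{1v},h_{0v})$ for the numbers of treated and control holders of label $v$. Given an array, the \emph{type} of $v$ is $k=(k_1,k_0,\ell)$. Here $\ell$ counts the units with $a_i(0)=a_i(1)=v$, and $k_x$ counts those with $a_i(x)=v\ne a_i(1-x)$. Under independent Bernoulli$(p)$ treatments, the pair of counts of $v$ would have the law $\mu_k$ with generating function
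\begin{equation}\label{eq:pgf}
(q+pz)^{k_1}(p+qw)^{k_0}(pz+qw)^{\ell}.
\end{equation}
The variables of the program are numbers $n_j(k)\ge0$ for each class $j$ and each $k\in\{0,\ldots,N\}^3$, and a probability distribution $\pi_v$ on pairs $(k,s)$ for each label $v$. We set
\begin{equation}\label{eq:LP1}
\begin{aligned}
\tL(h)=\min\ & \sum_v\sum_{k,s}\pi_v(k,s)\,\|(h_v-s)_+\|_1\\
\text{subject to }& \sum_{v\text{ in class }j}\pi_v(k,s)=n_j(k)\mu_k(s) &&\text{for all }j,k,s,\\
&\sum_{j,k}n_j(k)(k_x+\ell)\le N &&\text{for }x=0,1.
\end{aligned}
\end{equation}

\paragraph{Binary outcomes.} Summarize a stratum by the pair $S=(S_1,S_0)$ of its treated and control successes, and let $\nu_h$ be the empirical distribution of the $B$ pairs. Without interference, the law of $S$ depends only on how many units of the stratum have each of the four values of $(a_i(0),a_i(1))$. Let $\mathcal Q$ be the convex hull of these $O(m^3)$ laws. With $W_1$ denoting Wasserstein distance for the $\ell_1$ norm, we set
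\begin{equation}\label{eq:LP2}
\tL(h)=B\lambda(\nu_h),\qquad \lambda(P)=\min_{Q\in\mathcal Q}W_1(P,Q).
\end{equation}
Both programs have size polynomial in $N$ and $K$.

\subsection{Conservative Point Estimate}

We take $\tL(H)$ as our point estimate. Call a sequence of estimators $\hat\psi$ \emph{conservative} if $\sup_fP(\hat\psi>\psi+\delta N)\to0$ for every $\delta>0$. Theorem \ref{th:main} shows that, up to $o(N)$, there is a largest conservative network-free estimator and that it is $\tL(H)$.

\section{Finite-Sample Results and Asymptotics}

We first show that the standard approaches have no power in our setting. We then give results on coverage and optimality.

\subsection{Assumptions}

Assumption \ref{as:design} describes the design, and is in force throughout the paper.

\begin{assumption}\label{as:design}
Independently in each stratum, $t$ units are sampled for treatment without replacement, where $1\le t\le m-1$ and $Bt\ge2$.
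\end{assumption}

Assumption \ref{as:setting} is used only in Theorem \ref{th:main}.

\begin{assumption}\label{as:setting}
One of the following holds.
\begin{enumerate}[label=(A\arabic*)]
\item $B=1$, $J\le\sqrt N$, $K$ is arbitrary, and $\tL$ is given by \eqref{eq:LP1}. \label{it:one}
\item $K=J=2$, $B$ is arbitrary, and $\tL$ is given by \eqref{eq:LP2}. \label{it:binary}
\end{enumerate}
\end{assumption}

Neither assumption restricts interference, either within or between strata.

\subsection{Randomization Tests}

Say that the data are \emph{exchangeable} if the law of $(X,Y)$ is invariant under permutations of the units within strata. Here $f$ may be random, provided that it is independent of $X$. This covers units with i.i.d.\ traits who interact through a symmetric rule. It also covers any fixed population whose units are numbered at random within strata, which models an analyst whose side information is uninformative. Theorem \ref{th:blind} is proven in Appendix \ref{app:blind}.

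\begin{theorem}\label{th:blind}
Suppose that $\E\,g(X,a(X))=c$ for every array $a$. Then $\E\,g(X,Y)=c$ whenever the data are exchangeable.
\end{theorem}

\begin{remark}
A conditional randomization test of no interference, with ties broken at random, rejects with probability exactly $\alpha$ under every array. Take $g$ to be its rejection probability given the data. Its power against any exchangeable alternative is then exactly $\alpha$, whatever the statistic and the conditioning event. Breaking ties conservatively cannot raise the power. Similarly, the contrast $u^TY$ of \citet{choi2023} has mean zero for every choice of network.
\end{remark}

\subsection{Interval Coverage}

Theorem \ref{th:coverage} gives coverage at every sample size. It is proven in Appendix \ref{app:coverage}.

\begin{theorem}\label{th:coverage}
The bound $L^*$ is valid at level $\alpha$, and $\omega\le\sqrt{N\log M}$.
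\end{theorem}

\subsection{Optimality and Point Estimation}

Theorem \ref{th:optimal} shows that $\Lambda$ limits every competing method. It is proven in Appendix \ref{app:optimal}.

\begin{theorem}\label{th:optimal}
Let $L$ be any bound that is valid at level $\alpha\in(0,1)$. It may use any network or covariates.
\begin{enumerate}
\item Let $h$ be a table, and let $(X,Y)$ be uniform over the datasets whose table lies in the orbit of $h$. Then $P(L>\Lambda(h)+u)\le\alpha+e^{-u^2/N}$ for all $u>0$.
\item If $L$ is network-free, then $L(h)\le\Lambda(h)+\epsilon_{1-\alpha}$ for every $h$. Hence $L-L^*\le\omega+\epsilon_\alpha+\epsilon_{1-\alpha}$ on every dataset.
\item If $L$ is network-free, there are a table $h$ and a network-free bound $L'$, valid at level $\alpha$, with $L'(h)-L(h)\ge\omega-\epsilon_\alpha-\epsilon_{1-\alpha}$.
\end{enumerate}
\end{theorem}

By (ii) and (iii), the largest amount by which $L^*$ can be beaten is the smallest possible, up to $O(\sqrt N)$. Our main result states that this amount is negligible and that linear programming suffices. It is proven in Appendix \ref{app:main}.

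\begin{theorem}\label{th:main}
Consider a sequence of experiments satisfying Assumption \ref{as:setting}, with $N\to\infty$ and $\alpha$ fixed. Then $\max_h|\Lambda(h)-\tL(h)|=o(N)$, and the following hold.
\begin{enumerate}
\item The bound $\hat L$ is valid at level $\alpha$ for every $N$. Every network-free $L$ that is valid at level $\alpha$ satisfies
\[ \max_h\ \{L(h)-\hat L(h)\}\le o(N). \]
\item The estimator $\tL(H)$ is conservative. Every conservative network-free estimator $\hat\psi$ satisfies $\max_h\{\hat\psi(h)-\tL(h)\}\le o(N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The comparison is made on each dataset, so it involves no model for the outcomes. The price is a slow rate. For example, under \ref{it:one} with $J$ fixed, our bound on $\omega$ is $O(N^{5/6}\sqrt{\log N})$. The statistics in Sections \ref{sec:inventory} and \ref{sec:imitation}, which target a particular kind of spillover, need a margin of only $O(\sqrt N)$ for fixed $J$.
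\end{remark}

\section{Examples}

\subsection{Competition for Inventory}\label{sec:inventory}

Let $B=1$ and $p=1/2$. The labels are goods, such as listings or positions in a queue, and class $j\in[J]$ contains $K_j$ of them. There is also an outside option, which forms an additional class. Let $c_{jx}$ be the number of goods in class $j$ that have exactly one holder, whose treatment is $x$. Define
\[ G(h)=\frac14\sum_{j=1}^J\big(2\max(c_{j0},c_{j1})-K_j\big)_+ . \]
When no good has two holders, $2c_{jx}$ is the usual forecast of sales in class $j$ if everyone received treatment $x$. Thus $4G$ is the amount by which these forecasts oversell the inventory. Theorem \ref{th:inventory} is proven in Appendix \ref{app:inventory}.

\begin{theorem}\label{th:inventory}
In this setting the following hold.
\begin{enumerate}
\item The bound $G(H)-1-\sqrt{N\log(3^J/\alpha)}$ is valid at level $\alpha$.
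\item If no good has more than one holder in $h$, then $|\Lambda(h)-G(h)|\le2\sqrt{JN}$.
\item Every table satisfies $\Lambda(h)\le N/4$.
\end{enumerate}
\end{theorem}

Part (i) does not assume that the capacity limits would hold under other assignments. As a hypothetical illustration, suppose that $10^6$ customers face $300{,}000$ listings in one class. The treated book $180{,}000$ listings and the controls book $110{,}000$. Then $G=15{,}000$, and at least $12{,}975$ customers were affected by the treatment of others, with $95\%$ confidence. By Theorems \ref{th:optimal} and \ref{th:inventory}, no valid network-free bound at this level exceeds $17{,}227$.

If the outcomes are the ranks $1,\ldots,N$, grouped into $J$ bins, then $K_j=c_{j0}+c_{j1}$. In this case $G/N$ is one quarter of the total variation distance between the binned ranks of the two arms. When the arms occupy separate bins, $G$ reaches the ceiling in (iii).

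\subsection{Imitation on an Unobserved Network}\label{sec:imitation}

Let $B=1$, and let the label record what each unit adopted, such as a product or a variant of a message. Units may share a label because they have similar tastes, so sharing alone does not show interference. Theorem \ref{th:imitation} shows that the treatments of those who share a label can do so. It is proven in Appendix \ref{app:imitation}.

\begin{theorem}\label{th:imitation}
Let $B=1$.
\begin{enumerate}
\item Suppose that in $h$ at least $\beta N$ labels have two or more control holders, where $\beta>0$, and that every such label also has a treated holder. Then $\Lambda(h)\ge\frac{\beta}{8}q^{8/\beta}N-\frac12\sqrt N$.
\item Let $p=1/2$, let $n(s_1,s_0)$ count the labels with $h_v=(s_1,s_0)$, and let
\[ F(h)=\tfrac16\big\{n(1,2)-n(0,2)-n(2,2)-3n(0,3)\big\}. \]
Then $F(H)-\frac12\sqrt N-\epsilon_\alpha$ is valid at level $\alpha$.
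\end{enumerate}
\end{theorem}

The constant in (i) is crude, and (ii) can be much stronger. Suppose that the population consists of unobserved groups, each with one leader and two followers. Every unit has its own favorite label, but followers adopt that of their leader when the leader is treated. Then $F(H)/N\to1/144$ in probability. A positive fraction of the units is certified as affected, although the groups were never measured.

\subsection{Markets with a Common Treated Fraction}

For binary outcomes, Appendix \ref{app:main} shows that $\Lambda\le B(\sqrt m+2)$. One large stratum can therefore certify only $O(\sqrt N)$ units, so side information such as the network of \citet{choi2023} is necessary in that case. With many strata the situation is different. If their pairs $S$ are i.i.d.\ with law $P$, then $\hat L/B\to\lambda(P)$ almost surely as $B\to\infty$. A positive fraction of the units is thus certified exactly when $P\notin\mathcal Q$.

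Theorem \ref{th:binary} describes $\lambda$ for large markets. Let $m\to\infty$ with $t/m\to p\in(0,1)$. Let $S\sim P_m$, and suppose that $S_1/t\to y_1$ and $S_0/(m-t)\to y_0$ in probability, where $y_1,y_0\in(0,1)$. Put $\tau=|y_1-y_0|$. For $r$ in the interval $\mathcal R=[(y_1+y_0-1)_+,\ \min(y_1,y_0)]$, let
\[ \Sigma_r=pq\begin{pmatrix}y_1(1-y_1)&y_1y_0-r\\ y_1y_0-r&y_0(1-y_0)\end{pmatrix}. \]
The theorem is proven in Appendix \ref{app:binary}.

\begin{theorem}\label{th:binary}
In this setting the following hold.
\begin{enumerate}
\item Suppose that $(S-\E S)/\sqrt m$ converges in $W_1$ to $\mathcal N(0,\Sigma)$. If $\Sigma\succeq\Sigma_r$ for some $r\in\mathcal R$, then $\lambda(P_m)=o(\sqrt m)$. Otherwise $\liminf\lambda(P_m)/\sqrt m>0$.
\item If $S_1+S_0$ is nonrandom, then
\[ \liminf\frac{\lambda(P_m)}{\sqrt m}\ge\sqrt{\frac{2pq\,\tau(1-\tau)}{\pi}}. \]
The ratio converges to the right side if the successes go to the units with the highest scores, where scores are independent given $X$ and have a continuous distribution $F_x$ under treatment $x$.
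\end{enumerate}
\end{theorem}

Part (ii) covers job seekers who compete for the same fixed number of vacancies in each market. If the treatment changes their chances at all, then displacement can be certified without varying the treated fraction. Part (i) shows the limit of this idea. Enough unexplained variation between markets makes $\Sigma$ large, and hides the displacement at this scale from every network-free method.

\appendix

\section{Proof of Theorem \ref{th:blind}}\label{app:blind}

\begin{proof}
Let $\bar g(h)$ be the average of $g$ over the datasets with table $h$. Permutations within strata act transitively on these datasets. Hence exchangeable data satisfy $\E\,g(X,Y)=\E\,\bar g(H)$, and it suffices to show that $\bar g\equiv c$.

Draw the entries of an array independently, with $a_i(x)$ having law $\theta_{bx}$ on $[K]$ when $i$ is in stratum $b$. The resulting data are exchangeable, and the rows $(H_{bxv})_v$ are independent multinomials. Averaging the hypothesis over the array gives
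\[ \sum_h(\bar g(h)-c)\,w(h)\prod_{b,x,v}\theta_{bx}(v)^{h_{bxv}}=0, \]
where $w(h)>0$ is a product of multinomial coefficients. The left side is homogeneous in each vector $\theta_{bx}$, so it vanishes on the whole positive orthant. All of its coefficients are therefore zero.
\end{proof}

\section{Proof of Theorem \ref{th:coverage}}\label{app:coverage}

\subsection{Preliminaries}

We call a function of tables \emph{Lipschitz} if it is $1$-Lipschitz for $d$. Since $\Gamma$ acts by isometries, $d_\Gamma$ is a pseudometric bounded by $d$. Thus $d_\Gamma(h,\cdot)$ and $\Lambda$ are Lipschitz. The next three lemmas are used in the later appendices as well.

\begin{lemma}\label{le:edit}
Let $(x,y)$ be a dataset and $h$ a table. The least number of outcomes that must be changed to obtain the table $h$ is $d(H(x,y),h)$. In particular, $d(H,H_{a^*})\le\psi$.
\end{lemma}

\begin{proof}
One change moves the table a distance of at most one. Conversely, corresponding rows of the two tables have equal totals. Within each row we can therefore move the units in surplus cells to the cells in deficit, one at a time.
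\end{proof}

\begin{lemma}\label{le:conc}
Let $g$ be Lipschitz and let $Z=g(H_a)-\E\,g(H_a)$. Then $P(Z\ge u)$ and $P(Z\le-u)$ are at most $e^{-u^2/N}$ for $u>0$. The maximum of $n$ such variables has mean at most $\sqrt{N\log n}$.
\end{lemma}

\begin{proof}
In each stratum, draw the members of the smaller arm one by one. There are at most $N/2$ draws. Given the earlier draws, consider two possible values $i,i'$ of the next one, and couple the remaining draws by exchanging $i$ and $i'$. (The same coupling is used in \citealp{choi2023}.) The resulting assignments differ in at most two units, so their tables are within distance $2$.

Each increment of the Doob martingale of $Z$ thus lies, given the past, in an interval of length $2$. Hoeffding's lemma gives $\E e^{\xi Z}\le e^{\xi^2N/4}$ for all real $\xi$. The tail bounds follow from Markov's inequality. By Jensen's inequality, the mean of the maximum is at most $\xi^{-1}\log n+\xi N/4$ for every $\xi>0$, and we optimize over $\xi$.
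\end{proof}

\begin{lemma}\label{le:bern}
Let $B=1$, and let $\tilde H_a$ be the counts produced by $a$ under independent Bernoulli$(p)$ treatments. There is a coupling with $\E\,d(H_a,\tilde H_a)\le\frac12\sqrt N$.
\end{lemma}

\begin{proof}
Order the units at random. Treat the first $t$ in one experiment and the first $T\sim\mathrm{Bin}(N,p)$ in the other. Changing one treatment moves the counts a distance of one, and $\E|T-t|\le\sqrt{Npq}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:coverage}}

\begin{proof}
By Lemma \ref{le:edit}, $\Lambda(H)\le\psi+\Lambda(H_{a^*})$. By Lemma \ref{le:conc}, $\Lambda(H_{a^*})\le\omega+\epsilon_\alpha$ with probability at least $1-\alpha$. This proves validity.

To bound $\omega$, fix $a$ and let $\phi(h)=\E\,d_\Gamma(h,H_a)$. Then
\[ \Lambda(H_a)\le\phi(H_a)\le\max_h\{\phi(h)-d_\Gamma(h,H_a)\}, \]
where the second step follows by taking $h=H_a$. The expression in braces has mean zero and depends on $h$ only through its orbit. Lemma \ref{le:conc} bounds the mean of the maximum by $\sqrt{N\log M}$.
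\end{proof}

\section{Proof of Theorem \ref{th:optimal}}\label{app:optimal}

\begin{proof}
(i) Let $a$ attain the minimum in \eqref{eq:Lambda}. For $x$ in the support of the design, obtain $f(x)$ from $a(x)$ by changing as few outcomes as possible so that the table lies in the orbit of $h$. For all other $x$, let $f(x)=a(x)$. Since $Bt\ge2$, the assignments that define $a^*$ lie outside the support, so $a^*=a$. Lemma \ref{le:edit} gives $\psi=d_\Gamma(h,H_a)$, and Lemma \ref{le:conc} gives
\[ P(\psi>\Lambda(h)+u)\le e^{-u^2/N}. \]
Now rename the strata, the units within strata and the labels within classes uniformly at random, independently of $X$, and transform $f$ accordingly. This preserves the design and the law of $\psi$. The renamings act transitively on the datasets whose table lies in the orbit of $h$, so the data become uniform on that set. Since $L$ is valid for each renamed mapping, $P(L>\psi)\le\alpha$. A union bound proves (i).

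(ii) A network-free $L$ is constant on the set in (i). For $u>\epsilon_{1-\alpha}$ the probability in (i) is less than one, and hence is zero. Let $u$ decrease to $\epsilon_{1-\alpha}$.

(iii) Let $a$ attain $\omega$, and consider the mapping $f(x)=a(x)$, for which $\psi=0$. Then $P(L(H_a)\le0)\ge1-\alpha$. By Lemma \ref{le:conc}, $P(\Lambda(H_a)\le\omega-u)<1-\alpha$ for every $u>\epsilon_{1-\alpha}$. As there are finitely many tables, some $h$ satisfies both $L(h)\le0$ and $\Lambda(h)\ge\omega-\epsilon_{1-\alpha}$. Define
\[ L'(H)=\Lambda(h)-d_\Gamma(h,H)-\epsilon_\alpha. \]
For any mapping $f$, we have $\psi+d_\Gamma(h,H)\ge d_\Gamma(h,H_{a^*})$. The right side has mean at least $\Lambda(h)$, so $L'$ is valid by Lemma \ref{le:conc}. Evaluating $L'-L$ at $h$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use two lemmas, which are proven after the theorem.

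\begin{lemma}\label{le:count}
Under Assumption \ref{as:setting}, $\log M=O(J^{1/3}N^{2/3}\log N)=o(N)$.
\end{lemma}

\begin{lemma}\label{le:LP}
Under Assumption \ref{as:setting}, $\tL(h)-\sqrt N\le\Lambda(h)\le\tL(h)+o(N)$, uniformly in $h$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
The first claim is Lemma \ref{le:LP}. That lemma and Theorem \ref{th:coverage} give $\hat L\le L^*$, so $\hat L$ is valid. The two lemmas give $\hat L\ge\Lambda-o(N)$ uniformly, and (i) follows from Theorem \ref{th:optimal}(ii).

With $\alpha=1/N$ we have $\tL-\hat L=o(N)$, so $\tL(H)$ is conservative. If $\hat\psi$ is conservative and $\delta>0$, then $\hat\psi-\delta N$ is valid at level $1/2$ for large $N$. Theorem \ref{th:optimal}(ii) then gives $\hat\psi\le\tL+\delta N+o(N)$ uniformly. As $\delta$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Proof of Lemma \ref{le:count}}

\begin{proof}
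Under \ref{it:one}, an orbit is determined by the multiset of pairs (class of $v$, $h_v$) with $h_v\ne0$. Let $R=(N/J)^{1/3}$. Record the multiplicity of each pair with $\|h_v\|_1\le R$, and list the remaining pairs, of which there are at most $N/R$. This gives
\[ \log M\le J(R+1)^2\log(N+1)+(N/R)\log\{J(N+1)^2\}. \]
Under \ref{it:binary}, an orbit is a multiset of $B$ pairs, each taking at most $(m+1)^2$ values. Hence
\[ \log M\le\min\{(m+1)^2\log(B+1),\ 2B\log(m+1)\}. \]
Use the first term if $m\le N^{1/3}$ and the second otherwise.
\end{proof}

\subsection{Proof of Lemma \ref{le:LP}}

\begin{proof}[Proof under \ref{it:binary}]
An optimal coupling of two empirical distributions on $B$ points can be taken to be a matching. Hence $d_\Gamma(h,h')=B\,W_1(\nu_h,\nu_{h'})$. Since $\E\nu_{H_a}\in\mathcal Q$ and $W_1$ is convex, $\tL\le\Lambda$.

Conversely, let $Q$ attain the minimum in \eqref{eq:LP2}, and draw the arrays of the strata independently from a mixture that produces $Q$. Then $\nu_{H_a}$ is the empirical distribution of $B$ independent draws from $Q$. The support has at most $(m+1)^2$ points and diameter at most $m$, so $\E W_1(Q,\nu_{H_a})\le m(m+1)/(2\sqrt B)$. Some array does at least as well as the average. Therefore $\Lambda\le\tL+m^2\sqrt B$.

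We can also choose, in each stratum, an array whose two expected success counts are within one of those in $h$. Each count has variance at most $m/4$, so
\begin{equation}\label{eq:ceiling}
\Lambda(h)\le B(\sqrt m+2).
\end{equation}
Use the first bound if $m\le N^{1/4}$ and \eqref{eq:ceiling} otherwise. This gives $\Lambda-\tL\le3N^{7/8}$.
\end{proof}

\begin{proof}[Proof under \ref{it:one}]
Given an array $a$, match the labels of $h$ optimally to those of $\tilde H_a$. Let $\pi_v$ be the joint law of the type and the counts of the label matched to $v$. Let $n_j(k)$ be the number of labels of type $k$ in class $j$. This choice is feasible for \eqref{eq:LP1}, with objective $\E\,d_\Gamma(h,\tilde H_a)$. By Lemma \ref{le:bern}, $\tL\le\Lambda+\frac12\sqrt N$.

For the other direction we round an optimal solution $(\pi,n)$ to an array. Fix an integer $R\ge1$, and let $C_R$ denote constants that depend only on $R$. We will show that
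\begin{equation}\label{eq:round}
\Lambda(h)\le\tL(h)+O(N/\sqrt R)+C_R\sqrt{JN},
\end{equation}
with an absolute implied constant. Letting $N\to\infty$ and then $R\to\infty$ proves the lemma.

Write $|k|=k_1+k_0+\ell$, so that $\sum_{j,k}n_j(k)|k|\le2N$. Call a type \emph{light} if $|k|\le R$ and \emph{heavy} otherwise. The heavy types have total weight at most $2N/R$. Call a label \emph{large} if $\|h_v\|_1>R^2$. There are at most $N/R^2$ large labels. The \emph{overlap} of the solution is
\[ \sum_v\E_{\pi_v}\|h_v\wedge s\|_1=N-\tL(h). \]
By \eqref{eq:d} and Lemma \ref{le:bern}, it suffices to find an array, and a matching of the labels of $h$ to those of $\tilde H_a$, whose expected overlap is within the error terms of \eqref{eq:round} of this value.

\emph{Step 1: assigning types.} To give a label the \emph{target} $z=(z_1,z_0)$ will mean to give it the type $(\lfloor z_1/p\rfloor,\lfloor z_0/q\rfloor,0)$. Give each large label $v$ the target $\E_{\pi_v}[(h_v\wedge s)1\{k\text{ heavy}\}]$. Group the other labels by their class and their value $\eta=h_v$. Within each group, with sums running over its members, choose disjoint sets of labels as follows.
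\begin{enumerate}[label=(\alph*)]
\item For each $z$, give the target $z$ to $\lfloor\sum_v\pi_v(k\text{ heavy},\ \eta\wedge s=z)\rfloor$ labels.
\item For each light $k$ and each $s$, give the type $k$ to $\lfloor\sum_v\pi_v(k,s)\rfloor$ labels. We say that these labels \emph{request} $s$.
\end{enumerate}
The sums add up to the size of the group, so the choice is possible. Any remaining labels receive the type $(0,0,0)$.

We check that the assigned types satisfy $\sum_v(k_1+\ell)\le N$. The labels with targets contribute at most
\[ \frac1p\sum_v\E_{\pi_v}[s_11\{k\text{ heavy}\}]=\sum_j\sum_{k\text{ heavy}}n_j(k)(k_1+\ell). \]
The number $n'_j(k)$ of labels in class $j$ that receive the light type $k$ in (b) is at most $n_j(k)$. The claim now follows from the last constraint in \eqref{eq:LP1}. In the same way, $\sum_v(k_0+\ell)\le N$.

\emph{Step 2: building the array.} For each label $v$, set $a_i(0)=a_i(1)=v$ for $\ell$ units, and let $N'$ units remain. Fill their entries $a_i(1)$ with $k_1$ copies of each label, padded with a dummy symbol. Fill their entries $a_i(0)$ in the same way using $k_0$, in random order. A label in (b) has its assigned type unless it appears in both entries of one of these units. The expected number of such coincidences is $\sum k_1k_0/N'\le R$, where the sum is over the labels in (b). Fix an order with at most $R$ coincidences. At the end we replace the dummy symbol by any label, which can only increase the overlap.

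\emph{Step 3: labels with targets.} Step 1 ignored the light types at large labels, which loses overlap at most $R\cdot N/R^2$. Rounding down the sums in (a) and (b) loses at most $C_RJ$. Match each label that has a target to itself. Its target satisfies $z\le h_v$. Its count in arm $x$ is binomial, with mean at least $z_x-1$ and variance at most $z_x$. The expected shortfall from $z_x$ is therefore at most $1+\sqrt{z_x}$. At most $3N/R$ labels have targets, and the targets total at most $N$. By the Cauchy--Schwarz inequality, the total expected shortfall is $O(N/\sqrt R)$.

\emph{Step 4: labels with requests.} Among the $n'_j(k)$ labels of class $j$ and type $k$ in (b), at most $n_j(k)\mu_k(s)$ request $s$. Let $T_{jks}$ be the number whose counts in $\tilde H_a$ equal $s$. Match these labels among themselves so as to meet as many requests as possible. An unmet request loses overlap at most $R$, and the number of unmet requests is at most
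\begin{equation}\label{eq:unmet}
\sum_{j,\,k\text{ light}}\{n_j(k)-n'_j(k)\}+\sum_{j,\,k\text{ light},\,s}|T_{jks}-n'_j(k)\mu_k(s)| .
\end{equation}
The first sum comes from the large labels and from rounding, so it is at most $N/R^2+C_RJ$. In the second sum, the coincidences of Step 2 cause a total bias of at most $2R$. A light label shares units with at most $R$ other labels, so $\operatorname{Var}T_{jks}\le(R+1)n'_j(k)$. The variance is zero for $k=0$, and $\sum_{j,\,k\ne0}n'_j(k)\le2N$. By the Cauchy--Schwarz inequality, the second sum in \eqref{eq:unmet} has mean at most $C_R\sqrt{JN}$. Adding the losses in Steps 3 and 4 proves \eqref{eq:round}.
\end{proof}

\section{Proof of Theorem \ref{th:inventory}}\label{app:inventory}

\begin{proof}
(i) Fix an array and a good of type $k$. Consider the event that the good has exactly one holder, who is treated. If $\ell+k_0\ge1$, this event requires a particular unit to be treated, so its probability is at most $1/2$. Otherwise its probability is $\rho_{k_1}$, where
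\[ \rho_n=n\binom{N-n}{t-1}\Big/\binom Nt,\qquad t=N/2\ge2. \]
We have $\rho_0=0$, $\rho_1=1/2$ and $\rho_2=\frac12+\frac1{2(N-1)}\le\frac23$. For $n\ge2$ with $\rho_n>0$,
\[ \frac{\rho_{n+1}}{\rho_n}=\frac{n+1}{n}\cdot\frac{t-n+1}{2t-n}\le\frac34 . \]
Thus the probability exceeds $1/2$ only if $k_1=2$, which holds for at most $N/2$ goods. The same argument applies to a lone control holder.

For $\sigma\in\{0,1,*\}^J$, let $G_\sigma=\frac12\sum_{j:\sigma_j\ne*}(c_{j\sigma_j}-K_j/2)$, so that $G=\max_\sigma G_\sigma$. The preceding paragraph gives $\E\,G_\sigma(H_a)\le N/(4(N-1))<1$. Two tables at distance $d$ differ at no more than $2d$ labels, so each $G_\sigma$ is Lipschitz. Lemma \ref{le:conc} now gives
\begin{equation}\label{eq:Gnull}
P(G(H_a)>1+u)\le3^Je^{-u^2/N},\qquad \E\,G(H_a)\le1+\sqrt{NJ\log3}.
\end{equation}
Part (i) follows because $\psi\ge G(H)-G(H_{a^*})$.

(ii) Since $G$ is Lipschitz and $\Gamma$-invariant, $d_\Gamma(h,H_a)\ge G(h)-G(H_a)$. By \eqref{eq:Gnull} and $N\ge4$, we get $\Lambda(h)\ge G(h)-2\sqrt{JN}$.

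For the upper bound, consider a class with $c_{j1}\ge c_{j0}$; the other case is symmetric. Let $e_j=(2c_{j1}-K_j)_+$, which is at most $c_{j1}-c_{j0}$. Assign
\begin{itemize}
\item the type $(0,0,1)$ to $2c_{j0}$ goods,
\item the type $(1,0,0)$ to $2(c_{j1}-c_{j0}-e_j)$ goods,
\item the type $(2,0,0)$ to $e_j$ goods.
\end{itemize}
This uses $2c_{j1}-e_j\le K_j$ goods, and $2c_{jx}$ of the entries $a_i(x)$. Since $\sum_jc_{jx}\le N/2$, and no good has both $k_1>0$ and $k_0>0$, an array with these types exists. Fill its remaining entries with the outside option.

Under Bernoulli$(1/2)$ treatments, let $A_{jx}$ count the goods in class $j$ that have a holder in arm $x$. Then $\E A_{j0}=c_{j0}$ and $\E A_{j1}=c_{j1}-e_j/4$. Each $A_{jx}$ is a sum of at most $2c_{jx}$ independent indicators. No good has holders in both arms, so the goods can be matched to those of $h$ with total deficit at most $\sum_{j,x}(c_{jx}-A_{jx})_+$. In each arm, the count of the outside option is binomial, with mean equal to its count in $h$.

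These $2(J+1)$ counts have variances that sum to at most $N/2$. Their standard deviations therefore sum to at most $\sqrt{(J+1)N}$. By \eqref{eq:d} and Lemma \ref{le:bern},
\[ \Lambda(h)\le\frac14\sum_je_j+\sqrt{(J+1)N}+\tfrac12\sqrt N\le G(h)+2\sqrt{JN}. \]

(iii) Divide the units into $N/2$ pairs. For each $x$, distribute the $N/2$ outcomes in arm $x$ of $h$ among the pairs, and give both members of a pair that value of $a_i(x)$. Then $d(h,H_a)$ is at most the number of pairs whose members receive the same treatment. Its mean is $\frac N2\cdot\frac{N/2-1}{N-1}\le N/4$.
\end{proof}

\section{Proof of Theorem \ref{th:imitation}}\label{app:imitation}

\begin{proof}
(i) By Lemma \ref{le:bern}, it suffices to show that $\E\,d_\Gamma(h,\tilde H_a)\ge\frac\beta8q^{8/\beta}N$ for every array $a$. Let $\mathcal U$ be the set of labels with $k_0+\ell\ge2$. Only these labels can have two control holders. If $|\mathcal U|\le\beta N/2$, then $d_\Gamma(h,\tilde H_a)\ge\beta N/2$ and we are done.

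Otherwise, since $\sum_v|k|\le2N$, at least $\beta N/4$ labels in $\mathcal U$ have $|k|\le8/\beta$. With probability at least $q^{8/\beta}$, all $|k|$ units associated with such a label receive the control. The label then has two or more control holders and no treated holder. No label of $h$ has this pattern, so it contributes at least $1/2$ to the distance under any matching. Summing over these labels proves (i).

(ii) We first show that $\E F(\tilde H_a)\le0$. Fix a label, and write $P(s_1,s_0)$ for the law of its counts. Split the event that its counts are $(1,2)$ according to the identity of the treated holder.

Suppose that this holder is one of the $\ell$ units. Changing its treatment gives the counts $(0,3)$, and each assignment with counts $(0,3)$ arises in this way at most three times. This case has probability at most $3P(0,3)$.

Otherwise, none of the $\ell$ units is treated and exactly one of the $k_1$ units is. Condition on all treatments except those of the $k_1$ units, which do not affect the control count. Since $k_1\le1+\binom{k_1}2$, this case has probability at most $P(0,2)+P(2,2)$. Summing over labels gives $\E F(\tilde H_a)\le0$.

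Changing one count by one changes $F$ by at most $1/2$, so $F$ is Lipschitz. Lemma \ref{le:bern} then gives $\E F(H_a)\le\frac12\sqrt N$. The claim follows from Lemma \ref{le:conc} and $\psi\ge F(H)-F(H_{a^*})$.
\end{proof}

\section{Proof of Theorem \ref{th:binary}}\label{app:binary}

\subsection{Preliminaries}

For an array $a$ on one stratum, let $S^a$ be its pair of success counts and let $Z^a=(S^a-\E S^a)/\sqrt m$. The second moments of $Z^a$ are uniformly bounded. The \emph{frequencies} of $a$ are the averages over $i$ of $a_i(1)$, $a_i(0)$ and $a_i(1)a_i(0)$.

We use the theorem of \citet{hajek1960}, in the following form: the sum of a simple random sample from a uniformly bounded population is asymptotically normal if its variance tends to infinity. Suppose that the frequencies of a sequence of arrays converge to $(y_1,y_0,r)$. Then $r\in\mathcal R$ and $\operatorname{Cov}Z^a\to\Sigma_r$. Apply H\'ajek's theorem to each linear combination of the coordinates, or Chebyshev's inequality if its limiting variance is zero. With the moment bound, this gives
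\begin{equation}\label{eq:clt}
Z^a\to\mathcal N(0,\Sigma_r)\quad\text{in }W_1 .
\end{equation}

By definition, $\lambda(P_m)$ is the minimum of $\E\|S-S^A\|_1$ over couplings in which $S\sim P_m$, $A$ is a random array, and $S^A$ has its randomization law given $A$. The construction behind \eqref{eq:ceiling}, applied to each value of $S$, shows that this minimum is at most $\sqrt m+2$.

Take any sequence of couplings with cost $O(\sqrt m)$. The first two frequencies of $A$ then converge in probability to $(y_1,y_0)$. Let $r(A)$ be the point of $\mathcal R$ nearest to the third frequency. By \eqref{eq:clt} and compactness of $\mathcal R$, the $W_1$ distance between the conditional law of $Z^A$ and $\mathcal N(0,\Sigma_{r(A)})$ tends to zero in probability. It is bounded, so it also tends to zero in mean. We can therefore construct $Z_m$, with conditional law $\mathcal N(0,\Sigma_{r(A)})$ given $A$, such that $\E\|Z^A-Z_m\|_1\to0$. Writing $V_m=(S-\E S)/\sqrt m$ and $U_m=(\E[S^A|A]-\E S)/\sqrt m$, we obtain
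\begin{equation}\label{eq:gauss}
m^{-1/2}\,\E\|S-S^A\|_1=\E\|V_m-U_m-Z_m\|_1+o(1).
\end{equation}

\subsection{Proof of Theorem \ref{th:binary}}

\begin{proof}
(i) Suppose that $\lambda(P_m)/\sqrt m\to0$ along a subsequence, and use optimal couplings. By \eqref{eq:gauss}, $U_m+Z_m$ converges in law to $\mathcal N(0,\Sigma)$. Hence $(U_m,r(A))$ is tight, and converges in law to some $(U,r)$ along a further subsequence. It follows that $U+\Sigma_r^{1/2}\xi\sim\mathcal N(0,\Sigma)$, where $\xi$ is a standard normal vector independent of $(U,r)$. In particular, $U$ has finite second moments. Since $\Sigma_r$ is affine in $r$,
\[ \Sigma=\operatorname{Cov}U+\Sigma_{\E r}\succeq\Sigma_{\E r}. \]

Conversely, suppose that $\Sigma\succeq\Sigma_r$, and draw $U\sim\mathcal N(0,\Sigma-\Sigma_r)$. Choose an array $A$ whose expected counts are each within one of the projection of $\E S+\sqrt m\,U$ onto $[0,t]\times[0,m-t]$. Given its first two frequencies, take its third as close to $r$ as possible. For each fixed $U$, \eqref{eq:clt} shows that $(S^A-\E S)/\sqrt m$ converges in $W_1$ to $\mathcal N(U,\Sigma_r)$. The distance is $O(1+\|U\|_1)$. By dominated convergence, the mixture over $U$ converges in $W_1$ to $\mathcal N(0,\Sigma)$. Hence $\lambda(P_m)=o(\sqrt m)$.

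(ii) The coordinates of $V_m$ sum to zero. Given $A$, the sum of the coordinates of $Z_m$ is centered normal, with variance
\begin{equation}\label{eq:floor}
pq\{y_1+y_0-2r(A)-\tau^2\}\ge pq\,\tau(1-\tau).
\end{equation}
Equality holds when $r(A)=\min(y_1,y_0)$. The vector $U_m$ is a function of $A$, and shifting a centered normal variable cannot reduce its mean absolute value. The lower bound thus follows from \eqref{eq:gauss}.

Now consider the score model, with $\kappa$ successes. We may generate the score of unit $i$ as $F_{X_i}^{-1}(\zeta_i)$, where the $\zeta_i$ are independent uniform variables that are independent of $X$. Let $A_i(x)=1\{F_x^{-1}(\zeta_i)>z\}$. As $z$ decreases, the mean of $S_1^A+S_0^A$ given $\zeta$ increases from $0$ to $m$, almost surely in jumps of at most one. Choose $z=z(\zeta)$ so that this mean is within one of $\kappa$. Then $A$ is independent of $X$.

The set of successful units and the set $\{i:A_i(X_i)=1\}$ both consist of the units with the highest realized scores. They are therefore nested, and
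\[ \|S-S^A\|_1=|S^A_1+S^A_0-\kappa|=\sqrt m\,|Z_1^A+Z_0^A|+O(1). \]
This coupling has cost $O(\sqrt m)$, so the preliminaries apply to it. The sets $\{i:A_i(1)=1\}$ and $\{i:A_i(0)=1\}$ are also nested, since both consist of the units with the largest $\zeta_i$. Hence $r(A)\to\min(y_1,y_0)$ in probability. By the case of equality in \eqref{eq:floor}, $\E|Z_1^A+Z_0^A|\to\sqrt{2pq\,\tau(1-\tau)/\pi}$. This matches the lower bound.
\end{proof}

{\footnotesize
\begin{thebibliography}{}

\bibitem[Acharya et~al.(2017)]{acharya2017}
Acharya, J., Das, H., Orlitsky, A., and Suresh, A.~T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In {\em International Conference on Machine Learning}.

\bibitem[Acharya et~al.(2021)]{acharya2021}
Acharya, J., Sun, Z., and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

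\bibitem[Aronow(2012)]{aronow2012}
Aronow, P.~M. (2012). A general method for detecting interference between units in randomized experiments. {\em Sociological Methods \& Research}, 41(1):3--16.

\bibitem[Aronow et~al.(2014)]{aronow2014}
Aronow, P.~M., Green, D.~P., and Lee, D.~K.~K. (2014). Sharp bounds on the variance in randomized experiments. {\em The Annals of Statistics}, 42(3):850--871.

\bibitem[Athey et~al.(2018)]{athey2018}
Athey, S., Eckles, D., and Imbens, G.~W. (2018). Exact p-values for network interference. {\em Journal of the American Statistical Association}, 113(521):230--240.

\bibitem[Baird et~al.(2018)]{baird2018}
Baird, S., Bohren, J.~A., McIntosh, C., and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. {\em Review of Economics and Statistics}, 100(5):844--860.

\bibitem[Basse et~al.(2019)]{basse2019}
Basse, G., Feller, A., and Toulis, P. (2019). Randomization tests of causal effects under interference. {\em Biometrika}, 106(2):487--494.

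\bibitem[Bell(1964)]{bell1964}
Bell, J.~S. (1964). On the Einstein Podolsky Rosen paradox. {\em Physics}, 1:195--200.

\bibitem[Choi(2023)]{choi2023}
Choi, D. (2023). Estimating the prevalence of indirect effects and other spillovers. arXiv:2309.03969.

\bibitem[Choi(2024)]{choi2024}
Choi, D. (2024). Agnostic characterization of interference in randomized experiments. arXiv:2410.13142.

\bibitem[Cr\'epon et~al.(2013)]{crepon2013}
Cr\'epon, B., Duflo, E., Gurgand, M., Rathelot, R., and Zamora, P. (2013). Do labor market policies have displacement effects? Evidence from a clustered randomized experiment. {\em Quarterly Journal of Economics}, 128(2):531--580.

\bibitem[Donoho(1988)]{donoho1988}
Donoho, D.~L. (1988). One-sided inference about functionals of a density. {\em The Annals of Statistics}, 16(4):1390--1420.

\bibitem[Gao et~al.(2026)]{gao2026}
Gao, C., Harshaw, C., S\"avje, F., and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

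\bibitem[Graham(2008)]{graham2008}
Graham, B.~S. (2008). Identifying social interactions through conditional variance restrictions. {\em Econometrica}, 76(3):643--660.

\bibitem[H\'ajek(1960)]{hajek1960}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. {\em Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374.

\bibitem[Han et~al.(2022)]{han2022}
Han, K., Li, S., Mao, J., and Wu, H. (2022). Detecting interference in A/B testing with increasing allocation. arXiv:2211.03262.

\bibitem[Hudgens and Halloran(2008)]{hudgens2008}
Hudgens, M.~G. and Halloran, M.~E. (2008). Toward causal inference with interference. {\em Journal of the American Statistical Association}, 103(482):832--842.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, J., Shaikh, A.~M., and Zhong, L. (2026). Randomization tests in randomized saturation designs. arXiv:2607.04257.

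\bibitem[Munro et~al.(2021)]{munro2021}
Munro, E., Wager, S., and Xu, K. (2021). Treatment effects in market equilibrium. arXiv:2109.11647.

\bibitem[Pouget-Abadie et~al.(2019)]{pouget2019}
Pouget-Abadie, J., Saint-Jacques, G., Saveski, M., Duan, W., Ghosh, S., Xu, Y., and Airoldi, E.~M. (2019). Testing for arbitrary interference on experimentation platforms. {\em Biometrika}, 106(4):929--940.

\bibitem[Puelz et~al.(2022)]{puelz2022}
Puelz, D., Basse, G., Feller, A., and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. {\em Journal of the Royal Statistical Society, Series B}, 84(1):174--204.

\bibitem[Robins et~al.(2015)]{robins2015}
Robins, J.~M., VanderWeele, T.~J., and Gill, R.~D. (2015). A proof of Bell's inequality in quantum mechanics using causal interactions. {\em Scandinavian Journal of Statistics}, 42(2):329--335.

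\bibitem[Tura et~al.(2014)]{tura2014}
Tura, J., Augusiak, R., Sainz, A.~B., V\'ertesi, T., Lewenstein, M., and Ac\'in, A. (2014). Detecting nonlocality in many-body quantum states. {\em Science}, 344(6189):1256--1258.

\end{thebibliography}
}

\end{document}
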